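# Probe Landscapes: An Isometric Vectorization of Multiparameter Persistence Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Rank Invariant Landscape (GRIL) of Xin, Mukherjee, Samaga and Dey is a 1-Lipschitz, almost everywhere differentiable vectorization of 2-parameter persistence modules. Its stability bound is one-sided, so distant modules can receive the same vector. We construct a landscape for which the stability inequality is an equality: over a finite field and in any number of parameters, the sup-distance between two landscapes is the interleaving distance. Each coordinate is piecewise affine in the filtration function. It can be computed exactly in time $O(n^\omega\log n)$ on $n$ simplices, with a constant depending on the coordinate. GRIL is a min-plus linear function of the new landscape. For modules of pointwise dimension at most $r$ over $\mathbb F_q$, presented in $[0,1]^d$, we show that $q^{O(r^2\rho^{-d})}$ coordinates give accuracy $\rho$. For $d\ge2$, this exponent is optimal up to a constant factor among all sup-norm vectorizations.

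## 1 Introduction

Persistent homology usually enters a machine learning model through a vectorization. The vector should be stable, cheap to evaluate and differentiable in the filtration function, and it should lose little information. The last requirement is hard to meet with two or more parameters, where modules have no barcode classification [CZ09].

Bubenik's landscape [Bub15] and its multiparameter version [Vip20] are built from ranks of structure maps. GRIL [XMSD23] uses the generalized ranks of [KM21] instead. Its main theorem gives, for filtration functions $f,f'$,

$$\|\lambda^{M^f}-\lambda^{M^{f'}}\|_\infty\le d_I(M^f,M^{f'})\le\|f-f'\|_\infty,\tag{1}$$

where $d_I$ is the interleaving distance. On a grid with $t$ nodes, each value is approximated in time $O(n^\omega\log t)$.

Later work shows that such landscapes are piecewise affine [MSXOD24, SSLCO24] and refines landscapes by the skyscraper invariant [FJ26]. Other recent work embeds modules through their slices [MMVB26] and identifies landscape distances with restricted erosion distances [FMN26]. To our knowledge, none of these representations satisfies a global converse to the first inequality in (1). For GRIL no converse is possible (Example 2.3).

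There is a formal way to obtain equality, due to Fréchet: use the distances $d_I(\,\cdot\,,N)$ as coordinates. However, computing $d_I$ is NP-hard [BBK20], and we show that it remains so for one fixed $N$. The difficulty is to obtain equality while keeping every coordinate tractable. Our contributions are as follows.

- We define the *probe landscape* $\Lambda^M$ and prove that
$$\|\Lambda^M-\Lambda^N\|_\infty=d_I(M,N)$$
for all pointwise finite-dimensional $d$-parameter modules over a finite field (Theorem 3.5). Hence every vectorization that is 1-Lipschitz for $d_I$ is a 1-Lipschitz function of $\Lambda$. For GRIL we give a formula (Proposition 3.6).
- Each coordinate is piecewise affine with an explicit gradient (Proposition 3.7). It is computable exactly in time $O(n^\omega\log n)$ (Theorem 4.1). The hidden constant is exponential in a polynomial of the size of the probe indexing the coordinate. It cannot be made polynomial unless P = NP (Theorem 5.3).
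- We determine, up to a constant factor in the exponent, how many coordinates a sup-norm vectorization needs for a given accuracy. The probe landscape attains this bound (Theorems 5.1 and 5.2).

## 2 Background

We fix $d\ge1$ and a finite field $\mathbb F$ with $q$ elements, such as $\mathbb Z_2$. Constants in $O(\cdot)$ may depend on $d$ and $q$. We order $\mathbb R^d$ coordinatewise and write $u\wedge v$ for the coordinatewise minimum. A scalar $\delta$ used as a point means $(\delta,\dots,\delta)$.

A *module* $M$ is a functor from $\mathbb R^d$ to finite-dimensional $\mathbb F$-vector spaces, with structure maps $M_{u\to v}$. If $I$ is the intersection of an upset and a downset, $\mathbb F_I$ is the module equal to $\mathbb F$ on $I$ and to $0$ elsewhere, with identity maps inside $I$.

A *filtration function* on a finite simplicial complex $\mathcal X$ is a map $f:\mathcal X\to\mathbb R^d$ that is monotone under inclusion of faces. The homology of the subcomplexes $\mathcal X_u=\{\sigma: f(\sigma)\le u\}$, in a fixed degree, forms the module $M^f$.

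**Definition 2.1 (Interleaving distance).** A *$\delta$-interleaving* consists of natural maps $\phi_u:M_u\to N_{u+\delta}$ and $\psi_u:N_u\to M_{u+\delta}$ with $\psi_{u+\delta}\phi_u=M_{u\to u+2\delta}$ and $\phi_{u+\delta}\psi_u=N_{u\to u+2\delta}$. The infimum of the $\delta\geq 0$ for which one exists is $d_I(M,N)$.

This is an extended pseudometric, and it satisfies the second inequality in (1) [Les15].

**Definition 2.2 (GRIL [XMSD23]).** Let $d=2$. The *$\ell$-worm* of width $\delta$ at $p$ is the union of the closed squares of side $2\delta$ centered at $p+(\alpha,-\alpha)$, for $|\alpha|\le(\ell-1)\delta$. The value $\lambda^M(p,k,\ell)$ is the supremum of the widths for which the limit-to-colimit map of $M$ over the worm has rank at least $k$. Here $\sup\emptyset=0$.

This rank does not increase as the worm grows, and $\|\lambda^M-\lambda^N\|_\infty\le d_I(M,N)$ [KM21, XMSD23].

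**Example 2.3.** Put $R_{ij}=\mathbb F_{[i,j)\times[0,1)}$, $M=R_{03}\oplus R_{12}$ and $N=R_{02}\oplus R_{13}$. The rank over a worm counts the rectangles containing its bounding square. A square in $[0,3)\times[0,1)$ has side less than 1, so it lies in at least one rectangle of $N$. It lies in both exactly when it lies in $[1,2)\times[0,1)$. Thus $\lambda^M=\lambda^N$. However, the nonzero map $M_{(0,0)\to(5/2,1/2)}$ cannot factor through $N_{(1/4,1/4)\to(9/4,1/4)}=0$. So $d_I(M,N)\ge1/4$.

**Overview.** The value $\lambda^M(p,k,1)$ can be read as the distance from $M$ to the set of modules that have dimension $k-1$ at $p$. We replace this single vector space by a finite diagram. Stabilizing an invariant by looking at nearby modules is the idea of Gäfvert and Chachólski [GC17], who found it NP-hard for the number of generators. Features of finite restrictions have also been stabilized by averaging over grids, with respect to the 1-presentation distance [FWW26].

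Our main observation is that the distance to the modules with a prescribed finite restriction is tractable. Its defining system has unboundedly many bilinear equations. After a bounded number of guesses, all but boundedly many become linear, and the rest can be decided by computing ranks.

## 3 Probe Landscape

**Definition 3.1 (Fit).** Let $P\subseteq\mathbb R^d$, and let $T$ be a functor from $P$ to finite-dimensional vector spaces. A *$\delta$-fit* of $T$ to a module $M$ is a family of linear maps

$$M_{u-\delta}\xrightarrow{\ a_u\ }T_u\xrightarrow{\ b_u\ }M_{u+\delta}\qquad(u\in P)$$

such that, for all $u,v\in P$:

- **(F1)** $T_{u\to v}a_u=a_vM_{u-\delta\to v-\delta}$ and $b_vT_{u\to v}=M_{u+\delta\to v+\delta}b_u$ whenever $u\le v$;
- **(F2)** $b_ua_u=M_{u-\delta\to u+\delta}$;
- **(F3)** $a_vM_{u+\delta\to v-\delta}b_u=T_{u\to v}$ whenever $u+2\delta\le v$.

**Definition 3.2 (Probe landscape).** We call $T$ a *probe* if $P$ is a finite subset of $\mathbb Q^d$. Its *size* is $s=\sum_{u\in P}(1+\dim T_u)$. The *probe landscape* of $M$ is the function

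$$\Lambda^M(T)=\inf\{\delta\ge0: T\text{ has a }\delta\text{-fit to }M\}\in[0,\infty].$$

There are countably many probes up to isomorphism, so $\Lambda^M$ is a sequence. In comparing landscapes we put $|\infty-\infty|=0$. For $M=M^f$, all values are finite (Proposition 3.7).

The next proposition uses the Kan extension argument familiar from the interpolation lemma [CSGO16].

**Proposition 3.3.** *A probe $T$ on $P$ has a $\delta$-fit to $M$ if and only if $M$ is $\delta$-interleaved with a module $N$ such that $N|_P\cong T$. Consequently, the existence of a fit is monotone in $\delta$, and*

$$\Lambda^M(T)=\inf\{d_I(M,N):N|_P\cong T\}.$$

*Proof.* An interleaving restricts to a fit. For the converse, preorder $Z=\mathbb R^d\times\{0,1\}$ by setting $(u,i)\preceq(v,j)$ when $u+|i-j|\delta\le v$. A functor on $Z$ is a pair of functors on $\mathbb R^d$ together with a $\delta$-interleaving.

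On $Z_0=(\mathbb R^d\times\{0\})\cup(P\times\{1\})$, put $M$ on the first part and $T$ on the second. Assign $a_uM_{x\to u-\delta}$ to $(x,0)\preceq(u,1)$, and $M_{u+\delta\to x}b_u$ to $(u,1)\preceq(x,0)$. Conditions (F1)–(F3) say that this is a functor.

Since $Z_0$ is full in $Z$, the left Kan extension to $Z$ restricts to this functor. Its value at $(v,1)$ is a quotient of $M_{v-\delta}\oplus\bigoplus_{u\in P,\,u\le v}T_u$, so it is finite-dimensional. Let $N$ be its restriction to $\mathbb R^d\times\{1\}$. ∎

### 3.1 Stability and isometry

We first pass from a lattice to $\mathbb R^d$ by the usual rounding argument; compare [BCM20].

**Lemma 3.4.** *Let $G=\rho\mathbb Z^d$ with $\rho>0$. If $N|_G$ has a $\delta$-fit to $M$, then $d_I(M,N)\le\delta+\rho$.*

*Proof.* Put $\varepsilon=\delta+\rho$, and let $\lceil x\rceil$ be the least point of $G$ that is $\geq x$. With $u=\lceil x+\delta\rceil$ and $w=\lceil x\rceil$, define

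$$\phi_x:M_x\to M_{u-\delta}\xrightarrow{a_u}N_u\to N_{x+\varepsilon},\qquad \psi_x:N_x\to N_w\xrightarrow{b_w}M_{w+\delta}\to M_{x+\varepsilon}.$$

The unlabeled arrows are structure maps. Both families are natural by (F1).

Apart from structure maps at its ends, $\psi_{x+\varepsilon}\phi_x$ is $b_vN_{u\to v}a_u$ with $v=\lceil x+\varepsilon\rceil$. This equals $M_{u-\delta\to v+\delta}$ by (F1) and (F2). Likewise, the middle of $\phi_{x+\varepsilon}\psi_x$ is $a_{v'}M_{w+\delta\to v'-\delta}b_w$ with $v'=\lceil x+\varepsilon+\delta\rceil$. This equals $N_{w\to v'}$ by (F3). So $(\phi,\psi)$ is an $\varepsilon$-interleaving. ∎

**Theorem 3.5 (Isometry).** *For all modules $M$ and $N$,*

$$\|\Lambda^M-\Lambda^N\|_\infty=d_I(M,N).$$

*In particular, $\|\Lambda^{M^f}-\Lambda^{M^{f'}}\|_\infty\le\|f-f'\|_\infty$.*

*Proof.* By Proposition 3.3, each coordinate is the distance to a fixed class of modules. The triangle inequality gives "$\le$".

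Now let $0\le\delta<d_I(M,N)$. Choose a rational $\rho>0$ with $\delta+\rho<d_I(M,N)$, and put $G=\rho\mathbb Z^d$. Since $\mathbb F$ is finite,

$$\Omega=\prod_{u\in G}\operatorname{Hom}(M_{u-\delta},N_u)\times\operatorname{Hom}(N_u,M_{u+\delta})$$

is a product of finite sets, and hence compact. For finite $P\subset G$, let $\Omega_P$ be the closed set of families that restrict to a $\delta$-fit of $N|_P$.

Each condition in Definition 3.1 involves at most two points. A point of $\bigcap_P\Omega_P$ would therefore be a fit of $N|_G$, which Lemma 3.4 excludes. Since $\Omega_{P\cup P'}\subseteq\Omega_P\cap\Omega_{P'}$, compactness gives a finite $P$ with $\Omega_P=\emptyset$.

The probe $T=N|_P$ then has no $\delta$-fit to $M$. Thus $\Lambda^M(T)\ge\delta$, whereas $\Lambda^N(T)=0$. ∎

We can now recover GRIL from $\Lambda$.

**Proposition 3.6.** *Let $d=2$.*

1. *For $p\in\mathbb Q^2$, the one-point probe $T_p=\mathbb F^{k-1}$ satisfies $\Lambda^M(T)=\lambda^M(p,k,1)$.*
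2. *For any $(p,k,\ell)$ and any probe $T$ on $P$, put $c_T=\sup\{\lambda^N(p,k,\ell):N|_P\cong T\}$. Then, for every $M$,*
$$\lambda^M(p,k,\ell)=\inf_T\big(\Lambda^M(T)+c_T\big).$$

*Proof.* For (1), let $\delta>0$. A $\delta$-fit is a factorization of $M_{p-\delta\to p+\delta}$ through $\mathbb F^{k-1}$. It exists exactly when this map has rank less than $k$, and that rank is the generalized rank over the 1-worm.

For (2), write $\lambda(M)=\lambda^M(p,k,\ell)$. Proposition 3.3 and the stability of GRIL give "$\le$".

For the reverse inequality, assume $\lambda(M)<\infty$ and fix a rational $\rho>0$. Take a square $R$ with corners in $\rho\mathbb Z^2$ that contains the worm of width $\lambda(M)+2\rho$. Let $\pi$ be the coordinatewise nearest-point projection onto $R$. Put $P=R\cap\rho\mathbb Z^2$ and $T=M|_P$.

If $N|_P\cong T$, then $M\pi$ and $N\pi$ are isomorphic on $\rho\mathbb Z^2$, so $d_I(M\pi,N\pi)\le\rho$ by Lemma 3.4. Composing with $\pi$ does not change ranks over worms inside $R$. Hence $\lambda(M\pi)=\lambda(M)$. Stability gives $\lambda(N\pi)\le\lambda(M)+\rho$, and therefore $\lambda(N)\le\lambda(M)+\rho$. Thus $\Lambda^M(T)+c_T\le\lambda(M)+\rho$, and we let $\rho\to0$. ∎

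### 3.2 Differentiability

Fix a complex $\mathcal X$ with $n$ simplices and a probe $T$ on $P$. The filtration functions form a convex cone in $\mathbb R^{dn}$. Let $\mathcal L$ be the following finite set of affine functions of $f$:

$$0,\qquad \pm\big(f(\sigma)_i-u_i\big),\qquad \tfrac12(v_i-u_i)\qquad(\sigma\in\mathcal X,\ u,v\in P,\ 1\le i\le d).$$

Let $\mathcal H$ be the arrangement of the hyperplanes on which two distinct members of $\mathcal L$ agree.

**Proposition 3.7.** *On the filtration functions in each cell of $\mathcal H$, the map $f\mapsto\Lambda^{M^f}(T)$ equals a single member of $\mathcal L$. It is therefore finite and piecewise affine, and has one-sided derivatives at every point in every direction into the cone. At an interior point off the hyperplanes, its gradient is that of the unique $L\in\mathcal L$ with $L(f)=\Lambda^{M^f}(T)$.*

*Proof.* The system (F1)–(F3) is determined by the subcomplexes $\mathcal X_{u\pm\delta}$ and by the set of pairs with $u+2\delta\le v$. These depend only on the signs of $\delta-L(f)$ for $L\in\mathcal L$.

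On a cell, the order of the values $L(f)$ is fixed, including ties. Let $0=L_0<L_1<\dots<L_m$ represent the distinct nonnegative values, and put $L_{m+1}=\infty$. Whether a fit exists for $\delta\in(L_j(f),L_{j+1}(f))$ then depends only on $j$.

For $j=m$, every $\mathcal X_{u-\delta}$ is empty and (F3) is vacuous, so the zero maps form a fit. By monotonicity, $\Lambda^{M^f}(T)=L_j(f)$ for the least $j$ that admits a fit. The remaining claims follow from this and from the continuity given by Theorem 3.5. ∎

So the gradient is zero or a signed standard basis vector. When it is nonzero, steepest ascent moves one coordinate of one simplex.

## 4 Algorithm

The input is a filtration function on $n\ge2$ simplices, or a presentation with $n$ generators and relations. A presentation is a two-term filtered chain complex, and Proposition 3.7 applies to it with the same proof. Arithmetic and comparisons on grades have unit cost.

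Let $\omega>2$ be such that $n\times n$ matrices over $\mathbb F$ can be multiplied in time $O(n^\omega)$. Ranks, kernels and solution spaces of linear systems can then be computed within the same bound [IMH82].

**Theorem 4.1.** *For a probe $T$ of size $s$, the value $\Lambda^M(T)$ can be computed exactly and deterministically in time $q^{O(s^2)}n^\omega\log n$. If $P$ is a product grid with $t$ points and $\dim T_u\le r$ for all $u$, where $r\geq1$, the time is $q^{O(r^2t)}n^\omega\log n$.*

Condition (F2) comprises up to $n^2$ bilinear equations at each point. We first make them linear.

**Lemma 4.2.** *Let $\eta:V\to W$ be linear, and let $v_1,\dots,v_j$ be a basis of a complement of $\ker\eta$. Linear maps $a:V\to E$ and $b:E\to W$ satisfy $ba=\eta$ if and only if there are a subspace $H\subseteq E$ and vectors $x_1,\dots,x_j\in E$ with*

$$a(\ker\eta)\subseteq H,\quad av_i=x_i,\qquad\qquad b(H)=0,\quad bx_i=\eta v_i.\tag{2}$$

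*If $j\le e=\dim E$, there are at most $q^{2e^2}$ choices of $(H,x_1,\dots,x_j)$.*

*Proof.* If $ba=\eta$, take $H=a(\ker\eta)$ and $x_i=av_i$. Conversely, (2) implies that $ba$ and $\eta$ agree on $\ker\eta$ and on every $v_i$. Finally, $H$ is spanned by $e$ vectors, so a choice is described by at most $2e$ vectors of $E$. ∎

Call a function *biaffine* if it is affine in each of its two arguments. The next lemma is a case of the known method of counting solutions through linear combinations of the equations [Woo98, Wil18].

**Lemma 4.3.** *The common zeros of $c$ biaffine functions $\theta_1,\dots,\theta_c:\mathbb F^{m}\times\mathbb F^{m'}\to\mathbb F$ can be counted in time $q^{O(c)}\cdot O((m+m'+1)^\omega)$.*

*Proof.* For $z\in\mathbb F^c$, the difference $\#\{y:y\cdot z=0\}-\#\{y:y\cdot z=1\}$ is $q^c$ if $z=0$, and $0$ otherwise. With $\theta_y=\sum_i y_i\theta_i$, the number of common zeros is therefore

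$$q^{-c}\sum_{y\in\mathbb F^c}\big(\#\theta_y^{-1}(0)-\#\theta_y^{-1}(1)\big).$$

Write $\theta_y(\alpha,\beta)=\alpha^{\mathsf T}(C\beta+v)+w^{\mathsf T}\beta+\gamma$. If $C\beta+v\ne0$, the values 0 and 1 occur equally often as $\alpha$ varies. So the summand equals $q^{m}(n_0-n_1)$, where $n_j$ counts the solutions $\beta$ of the linear system

$$C\beta+v=0,\qquad w^{\mathsf T}\beta+\gamma=j.$$

Each $n_j$ is determined by two matrix ranks. All integers involved have $O(m+m'+c+1)$ bits. ∎

> **Algorithm 1: ComputeLandscape$(M,T)$**
>
> Sort the distinct nonnegative values of the functions in $\mathcal L$. Run a binary search over the open intervals they bound, including the last unbounded one, testing one $\delta$ in each interval visited. Return the left endpoint of the first interval that passes.
>
> **Test$(\delta)$:**
> 1. Compute bases of the spaces $M_{u\pm\delta}$, $u\in P$, and the structure maps between them.
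> 2. Reject if $\operatorname{rank}M_{u-\delta\to u+\delta}>\dim T_u$ for some $u$.
> 3. For each simultaneous choice, over all $u\in P$, of the data of Lemma 4.2 for $\eta=M_{u-\delta\to u+\delta}$ and $E=T_u$:
>    - Solve (F1) and (2) for $a=(a_u)$, and separately for $b=(b_u)$.
>    - If both solution sets are nonempty, parametrize them and substitute into (F3). Accept if Lemma 4.3 finds a common zero.
> 4. Reject if no choice was accepted.

*Proof of Theorem 4.1.* The condition in step 2 is necessary for (F2). Once a choice is fixed in step 3, each constraint in (F1) and (2) is affine and involves only $a$ or only $b$. The solutions thus form a product of two affine spaces, on which the entries of (F3) are biaffine. By Lemma 4.2, the union of these products is the solution set of (F1) and (F2). So Test$(\delta)$ accepts exactly when a $\delta$-fit exists. The proof of Proposition 3.7 shows that the search returns $\Lambda^M(T)$.

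**Time complexity.** There are $O(\log(sn))$ tests, and step 1 costs $O(s^2n^\omega)$. Step 3 has at most $q^{2\sum_u(\dim T_u)^2}\le q^{2s^2}$ choices. For each choice, the linear systems have $O(sn)$ unknowns and $O(s^2n)$ equations. Condition (F3) has $c\le s^2$ scalar equations. Solving and substituting cost $s^{O(1)}n^\omega$, and Lemma 4.3 costs $q^{O(c)}(sn)^\omega$. This proves the first bound.

On a product grid, the set $\{v\in P:v\ge u+2\delta\}$ is empty or has a least element. By (F1), it suffices to impose (F3) for that element. Then $c\le r^2t$, and there are at most $q^{2r^2t}$ choices. This proves the second bound. ∎

## 5 Finite Vectors and Lower Bounds

A learning model uses finitely many coordinates. Let $\mathcal M_r$ be the class of modules $M$ such that $\dim M_u\le r$ for all $u$, $M_u=0$ unless $u\ge0$, and every map $M_{u\wedge1}\to M_u$ is an isomorphism. It contains $M^f$ whenever $f$ takes values in $[0,1]^d$ and the Betti numbers are at most $r$.

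We say that $\Phi:\mathcal M_r\to\mathbb R^D$ is *$\rho$-accurate* if

$$\min\{d_I(M,N),1\}-\rho\ \le\ \|\Phi(M)-\Phi(N)\|_\infty\ \le\ d_I(M,N)$$

for all $M,N\in\mathcal M_r$. We truncate at 1 because $d_I$ can be infinite.

**Theorem 5.1.** *Let $r$ and $1/\rho$ be positive integers. Put $P=\rho\mathbb Z^d\cap[0,3]^d$ and $t=|P|$. The probes on $P$ of pointwise dimension at most $r$ give a $\rho$-accurate map with $D\le q^{(d+1)r^2t}$ coordinates. The whole vector can be computed in time $q^{O(r^2\rho^{-d})}n^\omega\log n$.*

*Proof.* Such a probe is specified by $t$ dimensions and at most $dt$ matrices. So $D\le(r+1)^tq^{dr^2t}\le q^{(d+1)r^2t}$. The running time follows from Theorem 4.1, and the upper inequality from Theorem 3.5.

Since $\Lambda^N(N|_P)=0$, it remains to show that a $\delta$-fit of $N|_P$ to $M$ with $\delta\le1$ forces $d_I(M,N)\le\delta+\rho$. By Lemma 3.4, it is enough to extend the fit to $\rho\mathbb Z^d$.

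If $u\not\ge0$, then $M_{u-\delta}=N_u=0$. We use zero maps there, and every condition starting at $u$ holds trivially. If $u\ge0$, put $\bar u=u\wedge3$. The maps $N_{\bar u}\to N_u$ and $M_{\bar u\pm\delta}\to M_{u\pm\delta}$ are isomorphisms. Transport $a_{\bar u}$ and $b_{\bar u}$ along them. This preserves (F1) and (F2).

Finally, let $u\ge0$ and $u+2\delta\le v$. The point $u'=u\wedge1$ lies in $P$ and satisfies $u'+2\delta\le\bar v$. By (F1), and by (F3) for $(u',\bar v)$, the two sides of (F3) for $(u,v)$ agree after precomposition with $N_{u'\to u}$. This map is an isomorphism, so (F3) holds. ∎

The next theorem applies to every vectorization, however it is defined. Its proof is in Appendix B.

**Theorem 5.2.** *Let $d\ge2$, $r\ge3^{d+1}$ and $0<\rho\le1/74$. Every $\rho$-accurate map $\mathcal M_r\to\mathbb R^D$ satisfies*

$$\log_q(2D)\ \ge\ \Big\lfloor\frac r{3^{d+1}}\Big\rfloor^2\Big\lfloor\frac1{74\rho}\Big\rfloor^d.$$

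*Hence the least possible $D$ is $q^{\Theta(r^2\rho^{-d})}$.*

Our last result is proved in Appendix A. It shows that Fréchet's coordinates are intractable, and that a polynomial dependence on the probe in Theorem 4.1 would imply P = NP.

**Theorem 5.3.** *Let $d=2$ and $N_0=(\mathbb F_{[0,1)^2})^{2}$. Given a presentation of $M$, it is NP-hard to decide whether $d_I(M,N_0)\le1$. It is also NP-hard to decide whether $\Lambda^M(T)\le1$ when $T$ is part of the input.*

## 6 Conclusion

The probe landscape is stable and differentiable, and its cost per fixed coordinate is matrix multiplication time up to a logarithm, as for GRIL. In addition, it preserves the interleaving distance exactly.

Our proofs use the finiteness of the field, and we report no experiments. Uniform accuracy requires exponentially many coordinates in any sup-norm vectorization, so applications will have to select or learn a small set of probes. Any such selection keeps the stability, gradient and running time guarantees above.

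## Appendix A. Hardness: proof of Theorem 5.3

Both appendices build interleavings with the following lemma.

**Lemma A.1.** *Let $J=\prod_i[l_i,l'_i)$ have a side of length at most $2\delta$. Suppose that $N$ vanishes outside $J$ and that $M$ vanishes outside $\prod_i[l_i-\delta,l'_i+\delta)$. If maps $(a_u,b_u)_{u\in J}$ satisfy (F1) and (F2) for $N|_J$, then $M$ and $N$ are $\delta$-interleaved.*

*Proof.* Extend the maps by zero. Let $u\notin J$. If some $u_i<l_i$, then $M_{u-\delta}=N_u=0$. Otherwise some $u_i\ge l'_i$, and $N_u=M_{u+\delta}=0$. In both cases (F2) holds.

Let $u\le v$. If only $v$ lies in $J$, both equations of (F1) have zero source. If only $u$ lies in $J$, they have zero target. If neither does, both sides vanish. Finally, $N_u$ and $N_v$ are never both nonzero when $u+2\delta\le v$, so (F3) holds. A $\delta$-fit on all of $\mathbb R^d$ is a $\delta$-interleaving. ∎

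*Proof of Theorem 5.3.* We reduce from $(q+1)$-colorability of graphs without isolated vertices, which is NP-complete. Encoding colorings by low-rank matrices is known [Pee96, DSC14]. Encoding matrix constraints by staircases follows [BBK20].

Replace each edge by two opposite arcs, and let $h$ be the total number of vertices and arcs. Divide $J=[0,1)^2$ into $h\times h$ half-open cells. Assign to each vertex or arc $x$ its own cell $Q_x$ on the antidiagonal. Points in different antidiagonal cells are incomparable.

For an arc $e=(v,w)$, let $U_e$ be the upset generated by $Q_e\cup Q_v$, and $D_e$ the downset generated by $Q_e\cup Q_w$. Put

$$M=\bigoplus_e\mathbb F_{(U_e-1)\cap(D_e+1)}.$$

Each summand has a presentation of constant size and vanishes outside $[-1,2)^2$. For $u\in J$ we have

$$M_{u-1}=\bigoplus_e(\mathbb F_{U_e})_u,\qquad M_{u+1}=\bigoplus_e(\mathbb F_{D_e})_u.$$

Let $P$ be the set of centers of the $h^2$ cells. Consider (F1) and (F2) for $N_0$ with $\delta=1$, either on $J$ or on $P$. In either index set, $U_e$ is closed under joins and $D_e$ under meets. So a family satisfying (F1) amounts to one vector $a_e\in\mathbb F^2$ and one functional $b_e$ on $\mathbb F^2$ for each arc.

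The set $U_e\cap D_{e'}$ meets the index set exactly when $e=e'$ or the tail of $e$ is the head of $e'$. Hence (F2) becomes

$$b_ea_e=1,\qquad b_{e'}a_e=0\ \text{ whenever }\operatorname{tail}(e)=\operatorname{head}(e').\tag{3}$$

In a solution of (3), all $a_e$ and $b_e$ are nonzero. At a vertex $v$, the spans of the outgoing $a_e$ and the kernels of the incoming $b_{e'}$ are therefore one and the same line $C_v$. For $e=(v,w)$, the equation $b_ea_e=1$ gives $C_v\ne C_w$. This is a proper coloring by the $q+1$ lines of $\mathbb F^2$.

Conversely, given such a coloring, let $a_e$ span $C_v$, and let $b_e$ have kernel $C_w$, scaled so that $b_ea_e=1$. This solves (3).

Put $T=N_0|_P$. If the graph is colorable, Lemma A.1 gives $\Lambda^M(T)\le d_I(M,N_0)\le1$. Suppose it is not. For $u\in P$ and $1\le\delta<1+1/(2h)$, the point $u\pm\delta$ lies in the same cell of $\frac1h\mathbb Z^2$ as $u\pm1$, and $M$ is constant on these cells. A $\delta$-fit would thus solve (3). So $d_I(M,N_0)\ge\Lambda^M(T)\ge1+1/(2h)$. ∎

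## Appendix B. Number of coordinates: proof of Theorem 5.2

Put $m=\lfloor r/3^{d+1}\rfloor$ and $h=\lfloor1/(74\rho)\rfloor$. We construct modules $M_{\mathbf A}$ and $N_{\mathbf B}$, indexed by arrays of $h^d$ matrices of size $m\times m$, such that

$$d_I(M_{\mathbf A},N_{\mathbf B})\le24\ \text{ if }\mathbf A\ne\mathbf B,\qquad d_I(M_{\mathbf A},N_{\mathbf A})\ge25.\tag{4}$$

The theorem then follows from the standard fooling-set argument.

**A test for $A\ne B$.** Let $A,B$ be $m\times m$ matrices, and let $S$ be the nilpotent Jordan block of size $m$. Write an endomorphism of $V=\mathbb F^{3m}$ as a $3\times3$ block matrix $F$. Impose the ten conditions $\beta_jF\alpha_j=0$ below. In rows 4–6, $Z$ runs through $I,S,S^{\mathsf T}$, and the last column uses rows 1 and 2.

| $j$ | block row $\beta_j$ | block column $\alpha_j$ | condition |
|---|---|---|---|
| 1 | $(I,0,0)$ | $(0;I;0)$ | $F_{12}=0$ |
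| 2 | $(0,I,0)$ | $(I;0;0)$ | $F_{21}=0$ |
| 3 | $(0,0,I)$ | $(0;0;I)$ | $F_{33}=0$ |
| 4–6 | $(I,-Z,0)$ | $(Z;I;0)$ | $F_{11}Z=ZF_{22}$ |
| 7 | $(I,0,0)$ | $(-A;0;I)$ | $F_{13}=F_{11}A$ |
| 8 | $(0,I,0)$ | $(0;-I;I)$ | $F_{23}=F_{22}$ |
| 9 | $(-I,0,I)$ | $(I;0;0)$ | $F_{31}=F_{11}$ |
| 10 | $(0,B,I)$ | $(0;I;0)$ | $F_{32}=-BF_{22}$ |

Only scalar matrices commute with both $S$ and $S^{\mathsf T}$. So the solutions are the scalar multiples of

$$\begin{pmatrix}I&0&A\\0&I&I\\I&-B&0\end{pmatrix},$$

and this matrix has a kernel of dimension $m-\operatorname{rank}(A-B)$.

Put $W=V\oplus\mathbb F^{m-1}$, $E_j=\operatorname{im}\alpha_j\subseteq V$ and $E'_j=\ker\beta_j\oplus\mathbb F^{m-1}\subseteq W$. The $E_j$ depend only on $A$, and the $E'_j$ only on $B$. Call a linear map $g:V\to W$ *admissible* if $g(E_j)\subseteq E'_j$ for all $j$. This means that its first component is one of the solutions above, while its second is arbitrary. Therefore:

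(∗) *The least dimension of the kernel of an admissible map is 0 if $A\ne B$, and 1 if $A=B$.*

**The modules.** Let $x_j=(2j,22-2j,0,\dots,0)$ for $1\le j\le10$. Define $L_u=V$ if $u\ge22$, and $L_u=\sum_{x_j\le u}E_j$ otherwise, with inclusions as structure maps. Define $L'$ in the same way from $W$ and the $E'_j$.

Let $N^B$ equal $L'$ on $J=[0,25)^d$ and zero elsewhere. Let $M^A_u=L_{u+24}$ on $[-24,49)^d$, and zero elsewhere.

Fix a spanning tree of the grid graph on $\Gamma=\{0,\dots,h-1\}^d$. For a tree edge $e=\{c,c'\}$, let $J_e$ be the smallest box containing $J+26c$ and $J+26c'$. For arrays $\mathbf A=(A_c)_{c\in\Gamma}$ and $\mathbf B=(B_c)_{c\in\Gamma}$, let $M_c$ and $N_c$ be $M^{A_c}$ and $N^{B_c}$ with supports translated by $26c$. Put

$$M_{\mathbf A}=\bigoplus_cM_c,\qquad N_{\mathbf B}=\bigoplus_cN_c\ \oplus\ \bigoplus_e\mathbb F_{J_e}.$$

**The case $\mathbf A\ne\mathbf B$.** We claim that $M_c$ is 24-interleaved with $N_c\oplus\mathbb F_{J_e}$ for every tree edge $e\ni c$. Translate so that $c=0$, which gives $J\subseteq J_e\subseteq[-26,51)^d$. For $u\in J_e$ we have $(M_c)_{u-24}=L_u$. The space $(M_c)_{u+24}$ is $V$ if all $u_i<25$, and zero otherwise.

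By (∗), there are an admissible $g$ and a functional $\xi$ such that $(g,\xi):V\to W\oplus\mathbb F$ is injective. This injection induces natural maps $a_u:L_u\to(N_c)_u\oplus\mathbb F$ on $J_e$. A fixed left inverse induces natural maps $b_u$ into $(M_c)_{u+24}$. On $J$, the composite $b_ua_u$ is the inclusion $L_u\subseteq V$. Outside $J$, its source or target is zero. Since $d\ge2$, the box $J_e$ has a side of length 25, and Lemma A.1 proves the claim.

If $A_c\ne B_c$, we can take $g$ injective. The same argument on $J$ then interleaves $M_c$ with $N_c$ alone. Root the tree at such a vertex, and give every other vertex the edge to its parent. Each edge is used exactly once, so the direct sum of these interleavings proves the first half of (4).

**The case $\mathbf A=\mathbf B$.** Write $M=M_{\mathbf A}$ and $N=N_{\mathbf A}$. Suppose there is a 25-interleaving, with maps $a_u:M_{u-25}\to N_u$ and $b_u:N_u\to M_{u+25}$.

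Put $y_c=26c+23$. The structure map $(M_c)_{y_c-25}\to(M_c)_{y_c+25}$ is the identity of $V$. Let $g:V\to W$ be the component of $a_{y_c}$ from $M_c$ to $N_c$. At $u=26c+x_j+1\le y_c$ we have $(M_c)_{u-25}=E_j$ and $(N_c)_u=E'_j$. Naturality therefore makes $g$ admissible. By (∗), it kills some $v\ne0$.

The summands of $N$ that are nonzero at $y_c$ are $N_c$ and the $\mathbb F_{J_e}$ with $e\ni c$. Since $b_{y_c}a_{y_c}v=v$, there is an edge $e(c)\ni c$ for which the component $M_c\to\mathbb F_{J_{e(c)}}$ of $a_{y_c}$ and the component $\mathbb F_{J_{e(c)}}\to M_c$ of $b_{y_c}$ are both nonzero.

A tree has fewer edges than vertices. So $e(c)=e(c')=e$ for two vertices $c$ and $c'=c+\mathbf e_i$, where $\mathbf e_i$ is a standard basis vector. Put $w=y_c+2\mathbf e_i$. Then $y_c\le w\le y_{c'}$, all three points lie in $J_e$, and $\mathbb F_{J_e}$ is the only summand of $N$ that is nonzero at $w$.

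By naturality along $y_c\le w$, the component $M_c\to\mathbb F_{J_e}$ of $a_w$ is nonzero. By naturality along $w\le y_{c'}$, so is the component $\mathbb F_{J_e}\to M_{c'}$ of $b_w$. As $N_w$ is one-dimensional, $b_wa_w$ has a nonzero component from $M_c$ to $M_{c'}$. A structure map of a direct sum has no such component. This contradiction proves the second half of (4).

**Counting.** A point lies in the support of at most $3^d$ of the modules $M_c$. So $M_{\mathbf A}$ has pointwise dimension at most $3^{d+1}m\le r$. The pointwise dimension of $N_{\mathbf B}$ is at most $4m-1+2d\le r$. All supports lie in one half-open cube of side $26h+47\le73h$. After a translation and a scaling by $\kappa=1/(73h)>\rho$, all these modules belong to $\mathcal M_r$.

Let $\Phi$ be $\rho$-accurate. By (4), each $\mathbf A$ has a signed coordinate $\varphi\in\{\pm\Phi_1,\dots,\pm\Phi_D\}$ with

$$\varphi(M_{\mathbf A})-\varphi(N_{\mathbf A})\ge25\kappa-\rho>24\kappa.$$

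If two arrays $\mathbf A\ne\mathbf B$ had the same $\varphi$, adding their inequalities and regrouping would give

$$48\kappa<\big(\varphi(M_{\mathbf A})-\varphi(N_{\mathbf B})\big)+\big(\varphi(M_{\mathbf B})-\varphi(N_{\mathbf A})\big)\le48\kappa,$$

which is impossible. There are $q^{m^2h^d}$ arrays, so $2D\ge q^{m^2h^d}$. Theorem 5.1, applied with $1/\lceil1/\rho\rceil$ in place of $\rho$, gives the matching upper bound. ∎
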